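# When can we match 'em all? Computational thresholds for recovering overlapping noisy templates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random template on $m$ vertices is embedded several times, with noise, in a random background graph on $n$ vertices. We determine which copies can be found efficiently, giving polynomial-time algorithms and low-degree lower bounds with matching exponents. A single copy is low-degree hard to find for all polynomial sizes $m\le n^{1-\epsilon}$. Yet two copies can be recovered exactly, without seeds or features, once they share slightly more than $\sqrt n$ vertices. If one copy is known, the critical overlap falls to $\sqrt m$. For any fixed number of copies, with an arbitrary overlap pattern, an explicit closure rule describes the recoverable copies. For any number $N$ of copies sharing a core of size $k$, with similarity lists of length about $nq$, the template role of every vertex becomes recoverable at $\max\{k^2/n,\,N^2m/(nq)\}\approx1$. Assembling the vertices into copies has a second threshold, at $N\approx m$.

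**Index terms:** graph matching, subgraph detection, random graph models, low-degree polynomials

## I. Introduction

Let $A$ and $B$ be the adjacency matrices of a template on $m$ vertices and a background graph on $n$ vertices. Subgraph matching seeks an injection $[m]\to[n]$ under which $B$ resembles $A$. The matched filter of Sussman et al. [1] does this by padding $A$ and optimizing a graph matching objective.

In applications the background often holds several overlapping noisy copies, and all of them are wanted. Li, Johnson, Sussman, Priebe and Lyzinski [2] introduced the Multiple Correlated Erdős–Rényi model for this task. They proved that, under suitable conditions, down-weighting the node similarities of a strong copy makes a weaker copy the global optimum. That guarantee concerns the exact solution of an NP-hard problem, and so leaves open which copies an efficient method can find. They also asked for thresholds separating edge-driven from feature-driven recovery, and for a way to handle heavy overlap.

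For one copy the outlook is poor. Very small templates are statistically identifiable [1], [3]. But Abram et al. [4] conjectured that even detecting a noiseless random template is intractable for $m\le n^{1-\epsilon}$, and Bogdanov et al. [5] proved this for low-degree tests. The efficient algorithms of [6], [7] tolerate constant noise but treat graphs of equal size. Multiple planted structures have been studied when they are placed independently [8] or disjointly [9].

We show that overlap changes the picture: *finding all the copies can be easy although finding a lone copy is hard.* To our knowledge, these are the first computational thresholds for the model of [2]. They also give the first polynomial-time guarantees for locating a random template with $m\le n^{1-\epsilon}$ without seeds or features.

Several tools have precedents.

- Expanding from a known copy uses the one-hop statistic for partially correct seeds [10], [11].
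- Our matching subroutine is a variant of the theorem of Ding and Li [7], and follows their plan of guessing constantly many seeds and amplifying. We need unknown unequal correlations and repeated roles, so we give a direct proof.
- The lower bounds start from the cumulant inequality of Schramm and Wein [12]. Averaging over the template is an idea from [5].
- The assembly barrier is analogous to that for planted coloring [13]. Related cumulant bounds for random permutations appear in [14], [15].

### A. Multiple Correlated Erdős–Rényi

We use the homogeneous form of the model of [2], with conditionally independent noise and binary similarities. Fix $\delta\in(0,1/2)$.

A *design* is a list of injections $\pi_1,\dots,\pi_N:[m]\to[n]$ such that $\pi_a(i)=\pi_b(j)$ implies $i=j$. Copy $a$ occupies $V_a=\pi_a([m])$, and $V=\bigcup_aV_a$. The *role* of $v=\pi_a(i)$ is $\ell(v)=i$, and $\ell(v)=0$ for $v\notin V$. Put $T(v)=\{a:v\in V_a\}$. A vertex is *private* if $|T(v)|=1$. Distinct vertices of $V$ with the same role are *twins*.

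For each nonempty $T\subseteq[N]$ choose $r(T),\mu(T)\in[\delta,1-\delta]$, and let $r(\emptyset)=0$. Write $r_{vw}=r(T(v)\cap T(w))$ for $v\ne w$, $r_{vv}=0$, and $\mu_v=\mu(T(v))$. Let $p\in[\delta,1-\delta]$ and $0<q\le\min_T\mu(T)$.

**Definition 1.** The observation $(A,B,S)$ is generated as follows.

i. Relabel a fixed design by independent uniform permutations of $[m]$ and $[n]$. Independently draw $A\sim G(m,p)$.

ii. Given these, the edges of $B$ are independent, with means $p+r_{vw}(A_{\ell(v)\ell(w)}-p)$.

iii. The entries of the similarity matrix $S\in\{0,1\}^{m\times n}$ are conditionally independent of each other and of $B$. The mean of $S_{iv}$ is $\mu_v$ if $\ell(v)=i$, and $q$ otherwise.

Taking $\mu\equiv q$ gives the model without features. Throughout, $m\ge n^\delta$ and every copy has at least $\delta m$ private vertices. The latter is the analogue of the assumption $m-k=\Theta(m)$ in [2].

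### B. Notation

Let $\tilde A$ and $\tilde B$ have zero diagonals and off-diagonal entries $(A_{ij}-p)/\sqrt{p(1-p)}$ and $(B_{vw}-p)/\sqrt{p(1-p)}$. These entries are bounded, and bounded away from zero in absolute value. A pair $(i,v)$ is *true* if $\ell(v)=i$. We identify a set of true pairs with a set of vertices whose roles are known.

Positive constants $c,C$ may change from line to line. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$. The number $\epsilon>0$ is an arbitrary constant.

## II. Efficient solution diversification

We use four statistics:

$$\Phi_X(i,v)=\sum_{x\in X}\tilde A_{i\ell(x)}\tilde B_{xv},\qquad \Gamma_X(v,w)=\sum_{x\in X}\tilde B_{vx}\tilde B_{wx},$$

$$\Psi_X(v,w)=\sum_{x\in X}Y_{vx}Y_{wx},\qquad F(i,v)=\sum_{j,x}\tilde A_{ij}(S_{jx}-q)\tilde B_{xv}.$$

Here $Y_{vx}=\tilde B_{vx}/\tilde A_{\ell(v)\ell(x)}$ if $\ell(v)\ne\ell(x)$, and $Y_{vx}=0$ otherwise. The statistics $\Phi$ and $\Psi$ are computed only when the roles in them are known. Both $\Phi$ and $F$ are gradients of a centered matched-filter objective. The codegree $\Gamma$ compares the copies with each other and does not use the template.

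For $\mathcal R\subseteq[N]$, put roles $i,j$ in the same *$\mathcal R$-class* if
$$\pi_a(i)=\pi_b(i)\iff\pi_a(j)=\pi_b(j)\qquad\text{for all }a,b\in\mathcal R.$$

The algorithm for bounded $N$ knows $p,q,\delta,N$, and may be supplied with some of the embeddings. Draw $\xi$ uniformly from $[5/4,7/4]$ and set $\zeta=(\log n)^\xi$. Let $\mathrm{Expand}(X)$ be the set of pairs $(i,v)$ with $\Phi_X(i,v)>\zeta\sqrt{|X|}$.

1. Let $U$ be the union of the supplied copies. If $m\ge nq\log^4n$, add all pairs with $F(i,v)>\delta^2m/4$.
2. Let $U_0$ be the set of $v$ with $\Gamma_{[n]}(v,w)>\zeta\sqrt n$ for some $w\neq v$. Find its roles by Proposition 1 of the Appendix, and add $\mathrm{Expand}(U_0)$ to $U$.
3. Repeat the following $N+1$ times.

   a. Replace $U$ by $\mathrm{Expand}(U)$, $N$ times over.

   b. For $\lceil\log n\rceil$ uniformly random $v\in U$, form
   $$X_v=\{w\in U:\ |\Psi_U(v,z)-\Psi_U(w,z)|\le m^{2/3}\text{ for all }z\in U\setminus\{v,w\}\}.$$
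   If $|X_v|\ge\delta m$ and exactly $m$ pairs satisfy $\Phi_{X_v}(i,u)>\delta|X_v|/2$, output these pairs as an embedding.

   c. For each set $\mathcal R$ of embeddings output so far, each $a\in\mathcal R$ and each $\mathcal R$-class $I$, add $\mathrm{Expand}(\pi_a(I))$ to $U$.

### A. Theoretical limits of diversification

Fix a sequence $D=o((\log n/\log\log n)^2)$. A *low-degree estimator* is a polynomial of degree at most $D$ in the entries of $(B,S)$. Its coefficients may depend arbitrarily on $A$ and on any revealed information.

**Definition 2.** The copies outside $\mathcal R$ are *hidden given $\mathcal R$* if, conditionally on the revealed embeddings $(\pi_a)_{a\in\mathcal R}$,
$$\operatorname{corr}\big(f,\mathbf 1\{\ell(v)\in J\}\big)^2\le n^{-\Omega(1)}$$
uniformly over low-degree estimators $f$, vertices $v\notin\bigcup_{a\in\mathcal R}V_a$, and nonempty $J\subseteq[m]$.

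Such estimators can then predict neither the role of a vertex nor whether it lies in any copy. This is an unconditional statement about a class of estimators. It is standard evidence of hardness for general polynomial-time algorithms, but not a proof of it.

For $b\notin\mathcal R$ define
$$\Delta_b(\mathcal R)=\max\left\{\frac m{nq},\ \ \max_{a\ne b}\frac{|V_a\cap V_b|^2}{n},\ \ \max_{a\in\mathcal R,\ I}\frac{|\pi_a(I)\cap V_b|^2}{|I|}\right\},$$
where $I$ ranges over the $\mathcal R$-classes and empty maxima are zero. The three terms measure the help from features, from overlap with any other copy, and from overlap with known copies.

**Theorem 1 (arbitrary overlaps).** *Fix $N$. Start with $\mathcal R$ equal to the set of supplied copies, possibly empty. As long as some $b\notin\mathcal R$ has $\Delta_b(\mathcal R)\ge\log^4n$, add one such $b$. Let $\mathcal R^*$ be the final set.*

i. *The algorithm runs in polynomial time. With probability $1-o(1)$, it outputs every $\pi_a$ with $a\in\mathcal R^*$, and outputs only true embeddings.*

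ii. *If $\mathcal R^*\neq[N]$ and $\Delta_b(\mathcal R^*)\le n^{-\epsilon}$ for all $b\notin\mathcal R^*$, then the remaining copies are hidden given $\mathcal R^*$.*

A design is a *sunflower* if $V_a\cap V_b=W$ for all $a\ne b$. We call $W$ the *core* and the sets $V_a\setminus W$ the *petals*. This is the pattern analyzed and simulated in [2]. For it, $N$ may grow arbitrarily.

**Theorem 2 (any number of copies).** *Consider a sunflower with $N\ge2$ and known core size $k\ge\log^4n$. Put*
$$\Delta=\max\left\{\frac{k^2}{n},\frac{N^2m}{nq}\right\}\quad\text{or}\quad \Delta=\max\left\{\frac{k^2}{m},\frac{N^2m}{nq}\right\},$$
*according as no copy or one copy is supplied.*

i. *If $\Delta\ge\log^6n$, a polynomial-time algorithm recovers every role w.o.p. If also $m\ge N\log^4n$, it recovers all $N$ embeddings.*

ii. *If $\Delta\le n^{-\epsilon}$, the copies not supplied are hidden.*

iii. *Suppose $N\ge mn^\epsilon$, and $r(\{a\})$ and $\mu(\{a\})$ do not depend on $a$. Reveal all roles. Let $v,w$ be petal vertices with different roles, outside any supplied copy. Every low-degree estimator has squared correlation at most $n^{o(1)}/N$ with the indicator that $v,w$ lie in the same copy.*

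The proofs are in the Appendix.

## III. Consequences

In these examples $q$ is constant and $m\le n^{1-\epsilon}$.

### A. Two overlapping templates

For two copies sharing $k$ vertices, Theorem 1 gives:

| Supplied | Both copies recovered | Missing copies hidden |
|---|---|---|
| nothing | $k\ge\sqrt n\log^2n$ | $k\le n^{1/2-\epsilon}$ |
| one copy | $k\ge\sqrt m\log^2n$ | $k\le m^{1/2-\epsilon}$ |

Heavy overlap is thus the favorable case. Above the second threshold, one gradient evaluation at the known copy reveals the new vertices of the other, with no penalty to tune. Below it, the other copy is hidden, including for parameters at which [2, Theorem 2] identifies it by exhaustive optimization. The obstruction there is computational, and reweighting $S$ by the known copy cannot remove it within the low-degree class.

### B. Three overlapping templates

Overlap sizes alone do not decide the outcome. Let $m=n^{0.8}$ and $|V_1\cap V_2|=n^{0.6}$, so that copies 1 and 2 are found unaided. Let $V_3$ meet $V_1\cup V_2$ in $n^{0.35}$ vertices.

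If these vertices lie in $V_1\cap V_2$, then $\Delta_3(\{1,2\})=n^{0.1}$ and copy 3 is found. If they lie in $V_1\setminus V_2$, then $\Delta_3(\{1,2\})=\Theta(n^{-0.1})$ and it is hidden.

### C. Many overlapping templates

Difficulty is not monotone in $N$. Take a sunflower with $m=n^{0.4}$, $k\ge\log^4n$, $N=n^\nu$, and nothing supplied.

- For $\nu<0.3$, all copies are hidden.
- For $0.3<\nu<0.4$, all copies are recovered.
- For $0.4<\nu<0.6$, all roles are recovered, but equally noisy copies are low-degree hard to assemble.

## IV. Conclusion and discussion

Efficient recovery of several noisy templates is governed by three resources: overlap, multiplicity and the length of the similarity lists. We have found the threshold exponents for every overlap pattern of a bounded number of copies, and for sunflowers of any size.

Our bounds leave a subpolynomial window around each threshold. Sparse graphs and general designs with growing $N$ remain open. It would also be valuable to derive the lower bounds by reduction from a standard hardness assumption.

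## V. Appendix

Sections A–D prove the algorithmic claims, conditionally on the embeddings. Sections E and F prove the lower bounds.

### A. Concentration

Put $t_v=\max(1,|T(v)|)$.

**Lemma 1.** *Fix $X\subseteq[n]$, with $X\subseteq V$ in (1) and (3). W.o.p., for all $i$ and all $v\ne w$ for which the statistics are defined,*

$$\Phi_X(i,v)=\mathbf 1\{\ell(v)=i\}\sum_{x\in X}r_{vx}+O\big(\sqrt{t_v|X|}\log n\big),\tag{1}$$

$$\Gamma_X(v,w)=\mathbf 1\{\ell(v)=\ell(w)\}\sum_{x\in X}r_{vx}r_{wx}+O\Big(\big(\sqrt{|X|}+(t_v\wedge t_w)\sqrt{m\wedge|X|}\big)\log n\Big),\tag{2}$$

$$\Psi_X(v,w)=\sum_{x\in X}r_{vx}r_{wx}+O\big(\sqrt{|X|}\log n\big),\tag{3}$$

$$F(i,v)=\mathbf 1\{\ell(v)=i\}\sum_{x\in V}(\mu_x-q)r_{vx}+O\big((\sqrt{mnq}+N\sqrt m)\log n\big).\tag{4}$$

*Proof.* We have $\mathbb E[\tilde B_{vx}\mid A]=r_{vx}\tilde A_{\ell(v)\ell(x)}$. Given $A$, each of $\Phi_X,\Gamma_X,\Psi_X$ is a sum of at most $|X|$ independent bounded terms. By Hoeffding's inequality it is w.o.p. within $\sqrt{|X|}\log n$ of its conditional mean. This proves (3).

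The conditional mean of $\Phi_X(i,v)$ is $\sum_j\beta_j\tilde A_{ij}\tilde A_{\ell(v)j}$, where $\beta_j=\sum_{x\in X,\,\ell(x)=j}r_{vx}\le t_v$. The terms are independent, and they are centered unless $\ell(v)=i$. Since $\sum_j\beta_j^2\le t_v|X|$, a second use of Hoeffding's inequality gives (1). For (2), the corresponding coefficients are at most $t_v\wedge t_w$, and at most $m\wedge|X|$ of them are nonzero.

Given $(A,B)$, the variance of $F(i,v)$ is $O(mnq+Nm)$, and Bernstein's inequality applies. The conditional mean is $\Phi_V(i,v)$ with bounded weights $\mu_x-q$. The proof of (1) then gives (4). ∎

### B. Matching inside a set of linear size

**Proposition 1.** *Let $M$ be a constant, let $\ell:U\to[m]$ be at most $M$-to-one, and let $H$ be a random symmetric array on $U$ with zero diagonal. Assume the following.*

- *The groups $\mathcal G_{ij}=(\tilde A_{ij},(H_{vw})_{\ell(v)=i,\ell(w)=j})$, indexed by unordered pairs with $i=j$ allowed, are independent.*
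- *All entries are centered, with sub-Gaussian norm at most $M$, and $\rho_{vw}=\mathbb E[\tilde A_{\ell(v)\ell(w)}H_{vw}]\ge0$.*
- *$U$ is covered by at most $M$ sets $P$, each of size at least $\delta m$, on which $\ell$ is injective and $\rho_{vw}\ge\delta$ for $v\ne w$.*

*Then a polynomial-time algorithm given $(\tilde A,H)$ recovers $\ell$ w.o.p.*

*Proof.* We repeatedly turn a list of candidate pairs into a sparser list on new vertices. Let $\eta=1/(20(M+1))$ and let $s_0$ be a large integer constant. Put
$$s_t=2^ts_0,\qquad g_0=s_0,\qquad g_t=\delta\eta^24^{-t}m/8\quad(t\ge1).$$
Let $t_*$ be the first $t$ with $s_t\ge\log^4n$. Constants below do not depend on $s_0$.

*One trial.* Independently give each element of $[m]$ and of $U$ level $t\in\{0,\dots,t_*\}$ with probability $\eta2^{-t}$, and level $\infty$ otherwise. A list $L_t\subseteq[m]\times U$ consists of pairs whose two members have level $t$. We view it as a 0/1 matrix. Write $a_i$ and $h_v$ for the rows of $\tilde A$ and $H$. A pair $(i,v)$ *passes stage $t$* if
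$$a_i^\top L_th_v\ge\delta g_t/2\qquad\text{and}\qquad\|L_th_v\|^2\le g_t^2/\sqrt{s_t}.$$

To form $L_{t+1}$, take the passing pairs of level $t+1$, and delete every row containing more than $g_{t+1}^2/(ms_{t+1})$ of them. Run this from every list $L_0$ of size $s_0$; there are polynomially many. In every run, $|L_t|\le g_t^2/s_t$. The trial *votes* for each pair of $[m]\times U$ that passes stage $t_*$ in some run.

Call role $i$ *fresh at $t$* if neither $i$ nor any vertex of role $i$ has level at most $t$. This has probability at least $0.9$. Let $\mathcal F_t$ be generated by all levels and all groups whose two roles are not fresh. Then $L_t$ is $\mathcal F_t$-measurable. The families $\mathcal D_i=(\mathcal G_{ij}:j\text{ not fresh})$, for fresh $i$, are independent given $\mathcal F_t$. We condition on $\mathcal F_t$ when analyzing stage $t$.

*False pairs.* Let $i$ be fresh and $\ell(v)\ne i$. The level-$t$ coordinates of $a_i$ are independent of $L_th_v$. The sub-Gaussian tail bound shows that $(i,v)$ passes with probability at most $e^{-c\sqrt{s_t}}$.

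*True pairs.* Fix one of the sets $P$. Call $L_t$ *good* if it contains at least $g_t$ pairs $(\ell(w),w)$ with $w\in P$. Suppose $L_t$ is good, $v\in P$, and $i=\ell(v)$ is fresh. Then $a_i^\top L_th_v$ has mean at least $\delta g_t$.

The vector $h_v$ consists of independent blocks of bounded size. Hence $\|Lh_v\|^2$ has sub-exponential norm at most $C|L|$, for any $L\subseteq L_t$.

Also, the centered form $a_i^\top L_th_v$ has sub-exponential norm at most $C\sqrt{|L_t|}$. For the entries $(j,w)$ with $\ell(w)=j$, this is Bernstein's inequality. The remaining part equals $4\mathbb E_\Lambda[a_i^\top L^\Lambda h_v]$, where $\Lambda\subseteq[m]$ is uniform and $L^\Lambda$ keeps the entries with $j\in\Lambda$ and $\ell(w)\notin\Lambda$. For fixed $\Lambda$ the coordinates used on the two sides are independent. Conditioning on $L^\Lambda h_v$ bounds the $L^y$ norm of this form by $C\sqrt y\cdot\sqrt{y|L_t|}$ for all $y\geq2$, as required.

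Since $|L_t|\le g_t^2/s_t$, the pair passes with probability at least $1-Ce^{-c\sqrt{s_t}}\ge3/4$.

*Propagation.* W.o.p. some $L_0$, chosen from the levels alone, is good. Suppose $L_t$ is good and $t<t_*$. W.o.p. at least $4g_{t+1}$ true pairs from $P$ have level $t+1$ and a role that is fresh at $t$. They pass independently, so w.o.p. at least $2g_{t+1}$ of them pass.

Let $\Sigma$ count all passing pairs in fresh rows. Changing one $\mathcal D_i$ affects one row and at most $M$ columns, so it changes $\Sigma$ by at most $2Mm$. By McDiarmid's inequality, w.o.p.
$$\Sigma\le Mm+Mm^2e^{-c\sqrt{s_t}}+m^{3/2}\log n\le\frac{g_{t+1}^3}{ms_{t+1}}.$$
The last inequality holds for large $s_0$ and $n$, because its right side is at least $cm^2s_t^{-7}$ and $s_0\le s_t\le\log^4n$. So at most $g_{t+1}$ fresh rows are deleted, and $L_{t+1}$ is good.

*Conclusion.* At stage $t_*$ both error probabilities are at most $Ce^{-c\log^2n}$. Take a union bound over runs, pairs and the sets $P$. W.o.p. the votes in every row that is fresh at $t_*$ are exactly its true pairs. In $\lceil\log^2n\rceil$ independent trials, each role is w.o.p. fresh in a majority. A majority vote therefore recovers $\ell$. ∎

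### C. Proof of Theorem 1(i)

Call a set *regular* if it is a union of sets $\pi_a(I)$ with $I$ an $[N]$-class. There are $O(1)$ regular sets, so we may assume Lemma 1 for all of them and for $[n]$.

Consider the $O(1)$ ratios $|X\cap V_b|/\sqrt{|X|}$, with $X$ nonempty and regular, and $|V_a\cap V_b|/\sqrt n$. With probability $1-o(1)$ over $\xi$, none is within a factor $\exp(\sqrt{\log\log n})$ of $\zeta$. Assume this too. Since $\zeta\gg\log n$, (1) shows that for regular $X$,
$$\mathrm{Expand}(X)=\bigcup\big\{V_b:\ |X\cap V_b|>\zeta\sqrt{|X|}\big\},\tag{5}$$
with the correct roles.

*Step 1.* If $m\ge nq\log^4n$, then $q=o(1)$ and the error in (4) is $o(m)$. The step then returns $V$ with its roles.

*Step 2.* For twins $v,w$, we have $r_{vx}r_{wx}>0$ exactly when $x\in V_a\cap V_b$ for some $a\in T(v)$ and $b\in T(w)$. By (2), $U_0$ is the union of the symmetric differences $V_a\triangle V_b$ over all $a\ne b$ with $|V_a\cap V_b|>\zeta\sqrt n$.

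This set is regular. For the copies involved, the sets $V_a\cap U_0$ cover $U_0$, and each contains the private vertices of its copy. Proposition 1 applies, with $H$ the restriction of $\tilde B$, to each of the $O(1)$ possible sets $U_0$. By (5), all the copies involved enter $U$.

*Step 3.* By (5), $U$ remains a union of copies, and step a ends at a fixed point of Expand. Any copy not contained in $U$ then meets it in at most $\zeta\sqrt{Nm}$ vertices.

An *atom* is the set of all vertices with a given value of $T(\cdot)$. Atoms in $V$ are regular. Call $v\in U$ *ordinary* if every copy through $v$ lies in $U$ and its atom has at least two vertices. Only $O(\zeta\sqrt m)$ vertices of $U$ are not ordinary. So with probability $1-o(1)$, all vertices sampled in step b are ordinary, and they include a private vertex of every copy contained in $U$.

Let $v$ be ordinary. By (3), $X_v$ contains its atom. Let $w$ be ordinary and in a different atom. Choose $v'\ne v$ and $w'\ne w$ in the respective atoms. Again by (3),
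$$\Psi_U(v,v')-\Psi_U(w,v')-\Psi_U(v,w')+\Psi_U(w,w')=\sum_{x\in U}(r_{vx}-r_{wx})^2+O(\sqrt m\log n).$$
Some copy in $U$ contains exactly one of $v,w$. Its private vertices contribute at least $\delta^2(\delta m-1)$ to the sum. Hence $w\notin X_v$.

Thus $X_v$ is the atom of $v$ together with $o(m)$ other vertices, which change $\Phi$ by $o(m)$ deterministically. If $|X_v|\ge\delta m$, then by (1) the pairs above the threshold are exactly the true pairs of $\bigcup_{a\in T(v)}V_a$. There are exactly $m$ of them if and only if $v$ is private. So step b outputs precisely the copies contained in $U$.

Finally, follow the process defining $\mathcal R^*$. A copy added because of the first or second term of $\Delta_b$ lies in $U$ after steps 1 and 2. A copy added because of the third term enters $U$ in step c, by (5), once the current $\mathcal R$ has been output. There are at most $N$ additions. ∎

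### D. Proof of Theorem 2(i)

Let $K=\ell(W)$ and $X=V\setminus W$. Note that $t_v=1$ outside the core and $m-k\ge\delta m$. We recover the roles in four cases, using the first that applies. Each set we compute is w.o.p. a fixed set, so Lemma 1 applies to it.

*Case 1: copy 1 is supplied and $k^2\ge m\log^6n$.* By (1), a pair $(i,v)$ with $v\notin V_1$ is true exactly when $\Phi_{V_1}(i,v)>\delta k/2$.

*Case 2: $N^2m\ge n\log^3n$.* By (2), $\Gamma_{[n]}(v,w)\ge-C\sqrt n\log n$ unless both vertices are in the core. For core vertices with roles $i\neq i'$, the proof of Lemma 1 gives
$$\Gamma_{[n]}(v,w)=\Big(\sum_ar(\{a\})^2\Big)\sum_{j\notin K}\tilde A_{ij}\tilde A_{i'j}+O(\sqrt n\log n).$$
Given row $i$ of $A$, the sums over $j$ are independent as $i'$ ranges over $K\setminus\{i\}$. By the Berry–Esseen theorem, each is below $-c\sqrt m$ with probability at least $1/4$. Since $k\ge\log^4n$, w.o.p. every $i\in K$ has such an $i'$.

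Therefore $W$ is the set of $v$ with $\Gamma_{[n]}(v,w)<-\sqrt n\log^{5/4}n$ for some $w$. By (2), the twins are then the pairs outside $W$ with $\Gamma_W(v,w)>\delta^2k/2$.

*Case 3: $k^2\ge n\log^6n$.* As Case 2 fails, the error in (2) is $O(\sqrt n\log^{5/2}n)=o(k)$. The twins are the pairs with $\Gamma_{[n]}(v,w)>\delta^2k/2$.

*Finishing Cases 2 and 3.* We know $X$ and its partition into twin classes $U_j$, $j\notin K$, but not the indices $j$. For distinct classes put
$$H_{U_iU_j}=\frac1N\sum_{v\in U_i,\,w\in U_j}\tilde B_{vw}.$$
Given $A$, this has mean $\bar r\tilde A_{ij}$, where $\bar r=N^{-1}\sum_ar(\{a\})\ge\delta$. It has bounded sub-Gaussian norm, since the sum has $N^2$ conditionally independent bounded terms. Proposition 1 finds the roles of the classes.

Outside $X$, the true pairs are then those with $\Phi_X(i,v)>\delta|X|/2$, because the error in (1) is $O(N\sqrt m\log n)=o(|X|)$.

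*Case 4: $N^2m\ge nq\log^6n$.* As Case 2 fails, $q=o(1)$. The error in (4) is $O(Nm/\log^2n)$. The main term of a true pair is at least $\delta^3Nm/2$ in the core, and between $\delta^2m/2$ and $m$ in a petal.

If $N\le\log n$, thresholding $F$ at $\delta^3m/4$ gives all true pairs. Otherwise, thresholding at $\delta^3Nm/4$ gives exactly the core with its roles. The other true pairs are then those with $\Phi_W(i,v)>\delta k/2$.

*Assembly.* For distinct $v,w\in X$, the main term of $\Psi_X(v,w)$ is at least $\delta^2(m-k-2)$ if they share a petal, and zero otherwise. The error in (3) is $O(\sqrt{Nm}\log n)$, which is $o(m)$ when $m\ge N\log^4n$. Thresholding recovers the petals. ∎

### E. Proof of Theorems 1(ii) and 2(ii)

We start with a form of the inequality of Schramm and Wein [12], with a proof for completeness.

**Lemma 2.** *Given $(x,\theta)$, let $y_e\sim\mathrm{Bernoulli}(\theta_e)$ be independent, with $\theta_e(1-\theta_e)\ge\sigma_e^2>0$ almost surely. Put $Z_e=(\theta_e-\theta_e^0)/\sigma_e$ for any constants $\theta^0_e$. Let $\kappa_\alpha$ be the joint cumulant of $x$ and $(Z_e)_{e\in\alpha}$. Every polynomial $f$ of degree at most $D$ satisfies*
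$$\operatorname{Cov}(f(y),x)^2\le\mathbb E[f(y)^2]\sum_{1\le|\alpha|\le D}\kappa_\alpha^2 .$$

*Proof.* We may take $f$ multilinear. The moment–cumulant formula gives
$$\mathbb E[xf(y)]=\mathbb E[xf(\theta)]=\sum_\alpha\kappa_\alpha\,\sigma^\alpha\,\mathbb E[\partial_\alpha f(\theta)],$$
and the term $\alpha=\emptyset$ is $\mathbb Ex\,\mathbb Ef$. The expansion $f(y)=\sum_\alpha\partial_\alpha f(\theta)(y-\theta)^\alpha$ is orthogonal given $\theta$. Hence $\mathbb Ef^2\ge\sum_\alpha(\sigma^\alpha\,\mathbb E\partial_\alpha f(\theta))^2$. Apply Cauchy–Schwarz. ∎

Let $\mathcal R\subsetneq[N]$ have bounded size; $N$ itself may grow. Vertices of the copies in $\mathcal R$ are *known*, and all other vertices of $[n]$ are *unknown*. Copies outside $\mathcal R$ are *missing*. A role $i$ is *exposed* if $\pi_b(i)$ is known for some missing $b$. Let $k_I$ count the exposed roles in the $\mathcal R$-class $I$. Let $k_*$ count the unknown vertices lying in two or more copies.

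**Proposition 2.** *Suppose that*
$$\max\Big\{\frac{N^2m}{nq},\ \frac{k_*^2}n,\ \max_I\frac{k_I^2}{|I|}\Big\}\le n^{-\epsilon}.\tag{6}$$
*Then the squared correlations in Definition 2 are at most $n^{-\epsilon+o(1)}$.*

This implies both claims. For fixed $N$, the left side of (6) is $O(\max_{b\notin\mathcal R}\Delta_b(\mathcal R))$. For a sunflower, $(k_*,k_{[m]})$ is $(k,0)$ when nothing is supplied and $(0,k)$ when one copy is supplied.

*Proof.* We describe the conditional law, bound one cumulant, and then sum.

*Step 1: the conditional law.* Condition on $(\pi_a)_{a\in\mathcal R}$. The design is uniform on an orbit of the stabilizer of these embeddings. It can therefore be sampled from any compatible design in two stages.

- Apply a uniform permutation $\tau$ of the roles that preserves each class, moving the known vertices accordingly. The exposed roles become independent uniform $k_I$-subsets of the classes.
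- Place the unknown vertices of $V$, which we call *slots*, by a uniform injection into the set of unknown vertices.

Each role has at most $N$ slots. Given $\tau$, a prescribed placement of $j=O(D)$ slots has probability at most $(2/n)^j$.

Let $x=\mathbf 1\{\ell(v_0)\in J\}$, with $v_0$ unknown. Every unexposed role has a slot, and $k_I/|I|\le n^{-\epsilon}$. Also $\mathbb Ex\le2Nm/n=o(1)$. So
$$\operatorname{Var}(x)\ge|J|/(3n).\tag{7}$$

We apply Lemma 2 conditionally on $A$. The coordinates $e$ are the *pairs* $\{v,w\}$ of $B$ and the *cells* $(i,v)$ of $S$. Let $\theta_e^0$ be the mean that coordinate $e$ would have without the missing copies. It is determined by $A$ and the revealed embeddings. Take $\sigma_e^2=\delta^2/2$ for pairs and for cells $(\ell(v),v)$ with $v$ known. Take $\sigma_e^2=\delta q$ for the other cells. Then:

- For a pair, $Z_e$ is $\tilde A_{\ell(v)\ell(w)}$ times a bounded function of the design. It vanishes unless $v,w$ share a missing copy.
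- For a cell $(i,v)$ with $v$ unknown, $|Z_e|\le Cq^{-1/2}$. It vanishes unless $\ell(v)=i$.
- For a cell $(\ell(v),v)$ with $v$ known, $|Z_e|\le C$. It vanishes unless $v$ lies in a missing copy.

All other cells have $Z_e=0$ and are discarded. Since $x$ is independent of $A$, Lemma 2 applied to $f-\mathbb Ef$, followed by Cauchy–Schwarz over $A$, gives
$$\operatorname{corr}(f,x)^2\le\frac1{\operatorname{Var}(x)}\sum_{1\le|\alpha|\le D}\mathbb E_A\kappa_\alpha^2.\tag{8}$$

*Step 2: one cumulant.* Fix $\alpha$ with $|\alpha|=d$, and define:

- $u$, the number of unknown vertices other than $v_0$ that $\alpha$ touches;
- $\mathcal E$, the set of roles of the known vertices that $\alpha$ touches;
- $s$, the number of cells of $\alpha$ at unknown vertices;
- $g$, equal to $s$ minus the number of unknown vertices that carry a cell.

Put $\gamma=n^{-(1+\epsilon)/2}$, and let $I(i)$ be the class of $i$. We claim that
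$$\mathbb E_A\kappa_\alpha^2\le(Cd)^{Cd}\,\frac{n^{-\epsilon}|J|}{n}\,m^{-s}\gamma^{2(u+g)}\prod_{i\in\mathcal E}\Big(\frac{k_{I(i)}}{|I(i)|}\Big)^2.\tag{9}$$

The cumulant is a signed sum of at most $(d+1)^{d+1}$ products of moments. Each product corresponds to a partition of the variables $x,(Z_e)_{e\in\alpha}$ into blocks. It suffices to bound the expected square of one product. Write this square using two independent replicas of the design for each block, all sharing the same $A$.

Fix the replicas and average over $A$. The result is at most $C^dq^{-s}$ in absolute value. It is zero unless every factor is nonzero and no entry of $\tilde A$ occurs exactly once. We bound the probability of this event.

Each role in $\mathcal E$ must be exposed in both replicas of a block that touches it. Over the permutations $\tau$, this has probability at most the last product in (9). Now condition on all these permutations.

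A *site* is a replica together with an unknown vertex touched by its block, where $x$ touches $v_0$. There are at most $4d+2$ sites, and each must receive a slot. A site is *pinned* if its block contains a cell at its vertex. There is then only one such cell, since otherwise the product is zero. The two sites at $v_0$ for the block containing $x$ are *roots*. A site that is neither pinned nor a root is *free*.

The key observation is the following.

> A free site that receives a private slot has the same role as another site, or has a role in $\mathcal E$.

Indeed, let $v$ be its vertex. Its block contains a pair $\{v,w\}$, and the entry $\tilde A_{\ell(v)\ell(w)}$ must occur again. It cannot recur through another pair $\{v,w'\}$ in the same replica: $w$ and $w'$ would both lie in the unique copy through $v$ and have the same role. So the second occurrence involves a different site, or a known vertex, of role $\ell(v)$.

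Consequently, if $j$ free sites receive private slots, they use at most $j/2$ roles not already used by the other sites or by $\mathcal E$. Given the slots of the other sites, there are at most $(Cd)^jm^{j/2}N^j$ ways to assign their slots. A free site with a nonprivate slot has at most $k_*$ choices. A pinned site has at most $N$ choices, and an unpinned root at most $N|J|$.

Multiply by $2/n$ per site, and give each of the $2s$ pinned sites a factor $q^{-1/2}$. By (6), up to a factor $Cd$ per site, the contributions are:

| Site | Contribution |
|---|---|
| free | $\max(k_*,N\sqrt m)/n\le\gamma$ |
| pinned | $N/(n\sqrt q)\le\gamma/\sqrt m$ |
| unpinned root | $N\lvert J\rvert/n$ |

The factors $m^{-1/2}$ give $m^{-s}$. Apart from these, the two roots together give $\gamma^2$ or $(N|J|/n)^2$, and both are at most $n^{-\epsilon}|J|/n$. Distinct cells at one vertex lie in distinct blocks, so there are at least $2(u+g)$ sites other than the roots. This proves (9).

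*Step 3: summation.* Fix $d,u,s,g$ and $u'=|\mathcal E|$. The unknown vertices can be chosen in at most $n^u$ ways. There are $O(1)$ classes, so summing the last product in (9) over $\mathcal E$ gives at most
$$\Big(\sum_Ik_I^2/|I|\Big)^{u'}\le(Cn^{-\epsilon})^{u'}.$$
At most $1+u+|\mathcal R|u'\le Cd$ vertices are then available. The coordinates can be chosen in at most $(Cd)^{2d}m^s$ ways. With $h=u+u'+g$, (7) and (9) show that these $\alpha$ contribute at most $(Cd)^{Cd}n^{-\epsilon(h+1)}$ to (8).

Such an $\alpha$ has $O(h+1)$ vertices and $O(h+1)$ cells. Hence
$$d\le\min\{D,\,C(h+1)^2\}\le C(h+1)\sqrt D.$$
Since $\sqrt D\log(CD)=o(\log n)$, we have $(Cd)^{Cd}\le n^{o(1)(h+1)}$ uniformly in $h$. Each choice of $(d,u,u',s,g)$ thus contributes at most $n^{-\epsilon+o(1)}$, and there are $O(D^5)$ choices. ∎

### F. Proof of Theorem 2(iii)

Condition on $A$ and all roles. If a copy is supplied, discard its petal and replace $N$ by $N-1$. For each role outside the core, its $N$ vertices are assigned to the $N$ petals by a uniform bijection, independently across roles.

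For a pair $e$ of petal vertices with different roles, let $\chi_e$ indicate that they share a petal. The target is $x=\chi_{e_0}$, with mean $1/N$. In Lemma 2 these pairs have $Z_e$ equal to a bounded constant times $\chi_e$. All other $Z_e$ can be taken to be zero.

**Lemma 3.** *Let $E$ be a multiset of $j$ such pairs, covering a set $U$ of $y$ vertices, with $y^2\le N$. The joint cumulant of $(\chi_e)_{e\in E}$ has absolute value at most $(4j)^j(y^2/N)^{y-1}$.*

*Proof.* We express the cumulant as a rational function of $z=1/N$, find its order of vanishing, and apply the Schwarz lemma.

Let $E'$ be the set of twin pairs in $U$. The petals of the vertices of $U$ are independent uniform colors, conditioned to differ along $E'$. For $G\subseteq E\cup E'$, let $\operatorname{rk}G$ be $y$ minus the number of components of $(U,G)$. By inclusion–exclusion, for $G\subseteq E$,
$$\mathbb E\prod_{e\in G}\chi_e=\frac{Q_G(1/N)}{Q_\emptyset(1/N)},\qquad Q_G(z)=\sum_{G'\subseteq E'}(-1)^{|G'|}z^{\operatorname{rk}(G\cup G')}.$$
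Let $\kappa(z)$ be the cumulant formed from the moments $Q_G(z)/Q_\emptyset(z)$.

*Order of vanishing.* Consider the Potts partition function
$$\Xi(z,w)=\sum_{G\subseteq E\cup E'}z^{\operatorname{rk}G}\prod_{e\in G}w_e.$$
After setting $w_e=-1$ on $E'$, the coefficient of $\prod_{e\in E}w_e$ in $\log\Xi$ is $\kappa(z)$. For all sufficiently small $|z|$, the Taylor series of $\log\Xi$ converges uniformly on $|w_e|\le2$.

Take a monomial of this series with support $G$. Rank is subadditive, so its coefficient is divisible by $z^{\operatorname{rk}G}$. The coefficient is zero if the edges of $G$ form a disconnected graph, because $\Xi$ then factorizes when the other variables are set to zero. The monomials contributing to $\kappa$ have $G\supseteq E$, so they cover $U$. Hence $\kappa$ vanishes to order at least $y-1$ at zero.

*Size.* Induction on $|E'|$ gives $|Q_G(z)|\le|z|^{\operatorname{rk}G}(1+|z|)^{|E'|}$. To see this, remove one edge $e$ from $E'$ and write $Q_G=Q'_G-Q'_{G\cup\{e\}}$, with primes referring to the smaller set. The two terms cancel unless $e$ raises the rank of $G$.

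Also $Q_\emptyset(z)=\prod_i\prod_{t<y_i}(1-tz)$, where $y_i$ counts the vertices of role $i$ in $U$. Since $|E'|\le y^2/2$, on the disc $|z|\le y^{-2}$ we have $|Q_G|\le2$ and $|Q_\emptyset|\ge1/2$. So $\kappa$ is analytic there, with $|\kappa|\le(4j)^j$. The Schwarz lemma finishes the proof. ∎

Apply Lemma 3 to $E=\alpha\sqcup\{e_0\}$. There are at most $(Nm)^{y-2}y^{2d}$ sets $\alpha$ of size $d$ for which $E$ covers $y$ vertices. Here $y\le2d+2$ and $d\le y\sqrt D$. Therefore
$$\sum_{1\le|\alpha|\le D}\kappa_\alpha^2\le\sum_{y\ge2}n^{o(1)y}\,\frac{(Nm)^{y-2}}{N^{2(y-1)}}=\frac1{N^2}\sum_{y\ge2}n^{o(1)y}\Big(\frac mN\Big)^{y-2}=\frac{n^{o(1)}}{N^2}.$$
Since $\operatorname{Var}(x)\ge1/(2N)$, Lemma 2 gives the claim. ∎
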